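# The Exact Nash Equilibria of Maximally Entangled Two-by-Two Quantum Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all mixed-strategy Nash equilibria of the Eisert-Wilkens-Lewenstein quantization of an arbitrary two-by-two game, when the initial state is maximally entangled and the players may use all of $SU(2)$. Landsburg's classification gives necessary conditions. Ours are necessary and sufficient, and for generic games they give every equilibrium in closed form. Up to equivalence, a generic game has either a continuum of equilibria or at most six, and six is attained.

## Introduction.

The protocol of Eisert, Wilkens and Lewenstein ([EW], [EWL]) turns a two-by-two game $\mathbf G$ into a game $\mathbf G^Q$ whose players act on the two halves of an entangled pair. Throughout this paper the entanglement is maximal and all special unitary moves are allowed. A mixed strategy is then a probability distribution on the unit quaternions.

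Landsburg [L, Theorem 3.3] showed that if $\mathbf G$ is generic, every equilibrium of $\mathbf G^Q$ is equivalent to one of five types. His theorem restricts the supports of the strategies. It does not say which types occur in a given game, and for two of the types it leaves the probabilities undetermined. One of these two consists of "fully intertwined" quadruples of quaternions, which are reported in [L] to fill about fifteen families of dimension up to four. The non-generic case is deferred to the working paper [NE]. Bolonek-Lasoń and Kosiński [BK] describe these results as a classification of candidates, and test the candidates, with computer algebra, for one numerical Prisoner's Dilemma. More recently, Ferraris and Umanità [FU] proved that equilibria exist at every level of entanglement, without classifying them.

Here we find the equilibria themselves. Up to Landsburg's equivalence:

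1) In every two-by-two game, generic or not, the equilibria are exactly those of four types. They come from an ordinary four-by-four game, from the eigenvectors of a $3\times3$ diagonal matrix, from one exceptional curve, or from the complete indifference of one player.

2) In a generic game, each equilibrium is given by a formula in the payoffs, together with an exact criterion for its existence. The two-point equilibria with unequal probabilities, which belong to the intertwined type of [L], reduce to at most one equilibrium. The sole exception is an explicit family of games in which they form a curve.

3) A generic game with finitely many equilibria has at most six, and this is sharp. For every game we decide whether the equilibrium is unique, and we describe the set of equilibrium payoffs.

The method is to replace each mixed strategy by the average of the rotations it induces, so that best responses can be read off from singular values. Several ingredients are known. The four-point theorem and the description of best responses as an eigenspace are from [L]. The use of second moments and of relabelings in this problem is in [BK]. The identification of the convex hull of $SO(3)$ with real density matrices is in [SSS]. The quadratic form (2.3.1) is classical in the fitting of rotations; see [H]. Mixtures of the four Pauli moves have been studied before, for example in [S].

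Section 1 restates the model in terms of $3\times 3$ matrices. Section 2 determines best responses. Section 3 proves the classification, for all games in Theorem 3.1 and in closed form for generic games in Theorem 3.2. Section 4 counts equilibria, computes payoffs and gives examples.

## 1. The Eisert-Wilkens-Lewenstein Model.

Number the outcomes $\mathbf{CC},\mathbf{DD},\mathbf{CD},\mathbf{DC}$ of $\mathbf G$ by $t=0,1,2,3$, and let $(X_t,Y_t)$ be the payoff pairs. Write $\mathbf f_0,\dots,\mathbf f_3$ for the quaternions $1,i,j,k$, and $\pi_t$ for the corresponding coordinates. We take the quaternionic form of the protocol, derived in [L, 1.1 and 1.2], as our definition.

**Definition 1.1.** In $\mathbf G^Q$, Players One and Two choose unit quaternions $\mathbf p$ and $\mathbf q$. Outcome $t$ then occurs with probability $\pi_t(\mathbf{pq})^2$. An *equilibrium* is a Nash equilibrium in mixed strategies.

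**Definition 1.2.** Two mixed strategies for a player are *equivalent* if they produce the same outcome probabilities against every strategy of the opponent. Two pairs of strategies are *equivalent* if they become equivalent, player by player, after a *translation* $(\mathbf p,\mathbf q)\mapsto(\mathbf{pu},\mathbf u^{-1}\mathbf q)$ of one pair by a fixed unit quaternion $\mathbf u$.

These are the notions of [L, 1.3 and 1.7].

Let $R(\mathbf p)\in SO(3)$ be the rotation $v\mapsto \mathbf pv\mathbf p^{-1}$ of the imaginary quaternions, and put $E_t=R(\mathbf f_t)$. Thus $E_0=I$, $E_1=\operatorname{diag}(1,-1,-1)$, and so on. Since $\operatorname{tr}R(\mathbf p)=4\pi_0(\mathbf p)^2-1$, we have
$$\pi_t(\mathbf p)^2=\tfrac14\big(1+\operatorname{tr}(E_tR(\mathbf p))\big).\tag{1.2.1}$$
Let $\bar X$ and $\bar Y$ be the averages of the $X_t$ and of the $Y_t$. Set
$$X=\tfrac14\sum_tX_tE_t=\operatorname{diag}(x_1,x_2,x_3),\qquad Y=\tfrac14\sum_tY_tE_t=\operatorname{diag}(y_1,y_2,y_3).$$
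For example, $4x_1=X_0+X_1-X_2-X_3$. Conversely, $X_t=\bar X+\operatorname{tr}(E_tX)$.

The *mean* of a mixed strategy $\nu$ is $\int R(\mathbf p)\,d\nu(\mathbf p)$. The means form the convex hull $\mathcal C$ of $SO(3)$.

**Proposition 1.3.** *If the players' strategies have means $A$ and $B$, their payoffs are*
$$\bar X+\operatorname{tr}(XAB)\qquad\text{and}\qquad\bar Y+\operatorname{tr}(YAB).$$
*Two strategies are equivalent if and only if they have the same mean. Translations act by $(A,B)\mapsto(AQ,Q^TB)$ with $Q\in SO(3)$.*

**Proof.** By (1.2.1), outcome $t$ has probability $\frac14(1+\operatorname{tr}(E_tAB))$. Everything follows from this and the fact that rotations span the space of $3\times3$ matrices. ∎

From now on a *strategy* is an element of $\mathcal C$. We call the two traces in Proposition 1.3 the players' *gains*. A strategy $A$ is *optimal for* a matrix $N$ if it maximizes $\operatorname{tr}(NA)$ over $\mathcal C$. Thus
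$$(A,B)\text{ is an equilibrium}\iff A\text{ is optimal for }BX\text{ and }B\text{ is optimal for }YA.$$
Interchanging the players replaces $(A,B,X,Y)$ by $(B^T,A^T,Y,X)$.

**Definition 1.4.** $\mathbf G_4$ is the four-by-four game obtained from $\mathbf G^Q$ by restricting both players to $1,i,j,k$.

**Proposition 1.5.** *The mixed strategies of $\mathbf G_4$ correspond bijectively to the diagonal matrices $D\in\mathcal C$, with $\mathbf f_t$ receiving the weight $\frac14(1+\operatorname{tr}(E_tD))$. A diagonal pair is an equilibrium of $\mathbf G^Q$ if and only if it is an equilibrium of $\mathbf G_4$.*

**Proof.** For any $A\in\mathcal C$, the numbers $w_t=\frac14(1+\operatorname{tr}(E_tA))$ are nonnegative by (1.2.1). They sum to 1, and $\sum w_tE_t$ is the diagonal part of $A$. Against a diagonal strategy, $A$ and its diagonal part earn the same payoff. ∎

**Definitions and Remarks 1.6.** A *frame* is a pair of rotations $(U,V)$ such that $VXU$ and $VYU$ are both diagonal. *Changing frame* means replacing
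$$(A,B,X,Y)\quad\text{by}\quad(U^TA,\ BV^T,\ VXU,\ VYU).$$
This preserves gains and equilibria. A pair of strategies is *diagonalizable* if it is equivalent to $(UD,D'V)$ for some frame $(U,V)$ and some diagonal strategies $D,D'$. This property is unaffected by changes of frame and by interchanging the players.

A *relabeling* is a frame $(U,E_tU^T)$ in which $U$ is a signed permutation matrix. Relabelings permute the three pairs $(x_i,y_i)$ arbitrarily, and can change the signs of any two of these pairs. They realize all 24 permutations of the outcomes. Followed by translation by $U$, a relabeling carries diagonal pairs to diagonal pairs.

**Proposition 1.7.** *A change of frame permutes the four payoff pairs. If these pairs are distinct, every diagonalizable pair of strategies is equivalent to a diagonal one.*

**Proof.** Write $U=R(\mathbf u)$ and $V=R(\mathbf v)$. The orthonormal basis $\{\mathbf u\mathbf f_t\mathbf v\}$ diagonalizes both forms $\sum X_t\pi_t^2$ and $\sum Y_t\pi_t^2$, and its joint eigenvalues are the new payoff pairs. This proves the first assertion.

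If the pairs are distinct, each $\mathbf u\mathbf f_t\mathbf v$ is some $\pm\mathbf f_{t'}$. Hence $UDV$ is diagonal whenever $D$ is. The pair $(UD,D'V)$ translates to $(UDV,V^TD'V)$, and $V^TD'V=(UV)^T(UD'V)$ is diagonal too. ∎

## 2. Preliminary Results.

We begin with the four-point theorem [L, 2.1], in the form we need.

**Theorem 2.1.** *Every $A\in\mathcal C$ can be written as $UDV$, with $U,V$ rotations and $D=\sum w_tE_t$ a diagonal strategy whose weights appear in any desired order. All distributions with mean $A$ have supports spanning the same subspace of $\mathbf R^4$, and its dimension is the number of nonzero weights.*

**Proof.** Let $\nu$ have mean $A$, and put $\rho=\int\mathbf p\mathbf p^Td\nu$. The mean is a linear function of $\rho$, because $R$ is quadratic. Conversely, $\mathbf q^T\rho\,\mathbf q=\frac14(1+\operatorname{tr}(R(\mathbf q)^TA))$ for unit $\mathbf q$. So $A$ determines $\rho$, whose image is the span of the support.

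Choose a positively oriented orthonormal eigenbasis of $\rho$, in the desired order, with eigenvalues $w_t$. Every element of $SO(4)$ has the form $\mathbf p\mapsto\mathbf{upv}$, so this basis is $\{\mathbf u\mathbf f_t\mathbf v\}$ for some unit $\mathbf u,\mathbf v$. Then $A=R(\mathbf u)\,D\,R(\mathbf v)$. ∎

**Definition 2.2.** The dimension in Theorem 2.1 is the *size* of $A$. The strategies of size 1, or *pure* strategies, are the rotations. Those of size 2 are the matrices
$$A=U\operatorname{diag}(1,r,r)V,\qquad 0\le r<1.$$
Such a strategy mixes two orthogonal quaternions with probabilities $(1\pm r)/2$. We call $r$ its *bias*, and $(a,\alpha)=(Ue_1,V^Te_1)$ its *axes*. Here $e_1,e_2,e_3$ is the standard basis of $\mathbf R^3$. The axes are determined up to a common sign.

For unit vectors $a$ and $\alpha$, let $\mathcal K(a,\alpha)$ be the set of matrices $N$ that have singular values $n,w,w$ with $n\ge w\ge0$ and satisfy
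$$Na=n\alpha,\qquad N^T\alpha=na,\qquad\det N\le0 .$$
Thus $\mathcal K(e_1,e_1)$ consists of the block matrices $(n)\oplus W$, where $W$ is symmetric and traceless with eigenvalues $\pm w$, and $0\le w\le n$.

**Theorem 2.3.** *Let $N$ be a real $3\times3$ matrix.*

a) *$I$ is optimal for $N$ if and only if $N$ is symmetric and no eigenvalue of $N$ exceeds its trace.*

b) *A strategy of size 2 with axes $(a,\alpha)$ is optimal for $N$ if and only if $N\in\mathcal K(a,\alpha)$.*

c) *A strategy of size 3, with support orthogonal to the unit quaternion $\mathbf q$, is optimal for $N$ if and only if $N=-\lambda R(\mathbf q)^T$ for some $\lambda\ge0$. For $\lambda>0$, the strategies optimal for $-\lambda I$ are exactly those of trace $-1$.*

d) *A strategy of size 4 is optimal for $N$ if and only if $N=0$.*

e) *If $A$ is optimal for $N$, then $AN$ and $NA$ are symmetric.*

**Proof.** For $\mathbf p=p_0+v$ with $v$ imaginary, $R(\mathbf p)$ sends $\xi$ to $(p_0^2-|v|^2)\xi+2(v\cdot\xi)v+2p_0\,v\times\xi$. Hence $\operatorname{tr}(NR(\mathbf p))=\mathbf p^TH(N)\mathbf p$, where
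$$H(N)=\begin{pmatrix}\operatorname{tr}N&\zeta^T\\ \zeta&N+N^T-(\operatorname{tr}N)I\end{pmatrix},\qquad \zeta=\begin{pmatrix}N_{23}-N_{32}\\N_{31}-N_{13}\\N_{12}-N_{21}\end{pmatrix}.\tag{2.3.1}$$
A strategy is optimal exactly when its support lies in the top eigenspace of $H(N)$.

Now $UDV$ is optimal for $N$ if and only if $D$ is optimal for $N'=VNU$. By Theorem 2.1 we need only consider four supports.

The quaternion $1$ is an eigenvector of $H(N')$ exactly when $N'$ is symmetric. Condition a) then says that its eigenvalue is the largest.

The quaternions $1$ and $i$ are eigenvectors with a common eigenvalue exactly when $N'=(n)\oplus W$ with $W$ symmetric and traceless. The eigenvalues of $H(N')$ are then $n,n,\pm2w-n$. This gives b).

The quaternions $i,j,k$ are eigenvectors with a common eigenvalue exactly when $N'=-\lambda I$ for a real $\lambda$. Then $H(N')=\operatorname{diag}(-3\lambda,\lambda,\lambda,\lambda)$. This gives c) and d), since by (1.2.1) a strategy is supported on the imaginary quaternions exactly when its trace is $-1$.

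In each case $DN'$ and $N'D$ are symmetric. So are $AN=U(DN')U^T$ and $NA=V^T(N'D)V$. ∎

**Lemma 2.4.** *Suppose $x_2+x_3=y_2+y_3=0$. Let $A=\Theta_1\operatorname{diag}(1,r,r)$ and $B=\Theta_2\operatorname{diag}(1,s,s)$ be strategies, where $\Theta_1,\Theta_2$ are rotations about $e_1$. Then $(A,B)$ is diagonalizable.*

**Proof.** Choose a rotation $\Theta$ about $e_1$ with $\Theta^2=\Theta_1\Theta_2$. The lower blocks of $X$ and $Y$ are multiples of a reflection, so $\Theta X\Theta=X$ and $\Theta Y\Theta=Y$. Thus $(\Theta,\Theta)$ is a frame. Translation by $\Theta_1^{-1}\Theta$ carries $(A,B)$ to $(\Theta\operatorname{diag}(1,r,r),\ \operatorname{diag}(1,s,s)\Theta)$. ∎

## 3. Classification.

Write $|X|=\operatorname{diag}(|x_1|,|x_2|,|x_3|)$. Our main result is the following.

**Theorem 3.1.** *Let $\mathbf G$ be any two-by-two game. A pair of strategies is an equilibrium of $\mathbf G^Q$ if and only if it is equivalent to a pair $(A,B)$ of one of the following types.*

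a) *$A=UD$ and $B=D'V$, where $(U,V)$ is a frame and $(D,D')$ is an equilibrium of the game $\mathbf G_4$ formed from the payoffs in that frame. If the four payoff pairs are distinct, one can take $U=V=I$.*

b) *$A=ae_1^T$ and $B=e_1b^T$, where $a$ is a unit eigenvector of $XY$ with positive eigenvalue and $b=Ya/|Ya|$.*

c) *$XY$ is a positive multiple of $I$ and, after a relabeling, $x_1>-x_2>x_3>0$ and*
$$A=rI+(1-r)aa^T,\qquad B=\frac{x_1x_3}{|x_2|}\,A\,|X|^{-1}.$$
*Here $0<r<|x_2|/x_1$, and $a=(a_1,0,a_3)^T$ is a unit vector with*
$$a_3^2=\frac{(x_2^2-x_3^2)(x_2^2-r^2x_1^2)}{x_2^2\,(x_1^2-x_3^2)(1-r^2)}.\tag{3.1.1}$$

d) *Possibly after interchanging the players, $BX=0$ and one of the following holds:*

- *$YA=0$;*
- *$YA=-\lambda I$ with $\lambda>0$, and $\operatorname{tr}B=-1$;*
- *$B=sI+(1-s)bb^T$ with $|b|=1$ and $0\le s<1$, and $YA\in\mathcal K(b,b)$;*
- *$B=I$, and $YA$ is symmetric with no eigenvalue exceeding its trace.*

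The types may overlap. If $X$ and $Y$ are invertible, type d) contains only $A=B=0$. This is the *uniform* equilibrium, in which each player mixes $1,i,j,k$ equally.

Following [L], call $\mathbf G$ *generic* if each player's four payoffs are distinct and so are their six pairwise sums. We have $X_0-X_1=2(x_2+x_3)$, $X_2-X_3=2(x_2-x_3)$, and so on. Genericity therefore says that the $|x_i|$ are distinct and nonzero, and likewise the $|y_i|$.

For a diagonal matrix $Z$ whose diagonal entries have distinct nonzero absolute values, let $\tau(Z)$ be the unique $t$ that maximizes $\operatorname{tr}(E_tZ)$. If $\det Z>0$, this choice makes every diagonal entry of $E_tZ$ positive. If $\det Z<0$, it leaves only the entry of least absolute value negative.

**Theorem 3.2.** *Let $\mathbf G$ be generic. Up to equivalence, the equilibria of $\mathbf G^Q$ are exactly the following.*

1) *The uniform equilibrium, with gains $(0,0)$.*

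2) *If $\tau(X)=\tau(Y)=t$, the pure equilibrium $(I,E_t)$, with payoffs $(X_t,Y_t)$.*

3) *If $\tau(X^{-1})=\tau(Y^{-1})=t$, the three-point equilibrium*
$$A=-\lambda'E_tY^{-1},\quad B=-\lambda X^{-1},\qquad\lambda=\frac1{\operatorname{tr}(E_tX^{-1})},\quad\lambda'=\frac1{\operatorname{tr}(E_tY^{-1})},$$
*with gains $(\lambda,\lambda')$.*

4) *For each pair $\pm a$ of unit eigenvectors of $XY$ with eigenvalue $c>0$, the equilibrium of type 3.1b), with gains $(c/|Ya|,\ |Ya|)$.*

5) *If $\det X<0$, $\det Y<0$, and the indices can be ordered so that $|x_1|>|x_2|>|x_3|$ and $|y_1|<|y_2|<|y_3|$, the two-point equilibrium*
$$A=\operatorname{diag}(1,r,r),\qquad B=\operatorname{diag}(\sigma s,\ \sigma\sigma's,\ \sigma'),$$
*where $r=|y_1/y_2|$, $s=|x_3/x_2|$, $\sigma=\operatorname{sgn}x_1$ and $\sigma'=\operatorname{sgn}y_3$. The gains are $(|x_1x_3/x_2|,\ |y_1y_3/y_2|)$.*

6) *If $XY$ is a positive multiple of $I$ and $\det X<0$, the curve of type 3.1c). The gains along it are constant and equal to those in 5).*

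**Proof of Theorem 3.1.** By Propositions 1.5 and 1.7, the diagonalizable equilibria are exactly those of type a).

If $BX=0$, every $A$ is optimal, so the only requirement is that $B$ be optimal for $YA$. Apply Theorem 2.3 according to the size of $B$, and translate. The result is exactly the list in d).

For Theorems 3.3 through 3.6, then, let $(A,B)$ be an equilibrium with
$$BX\ne0\qquad\text{and}\qquad YA\ne0.$$
In particular $X$ and $Y$ are nonzero, and neither strategy has size 4. Those four theorems, together with Theorem 3.7, will finish the proof.

**Theorem 3.3.** *If either strategy is pure, $(A,B)$ is diagonalizable.*

**Proof.** We may assume $A=I$, and we restore this by a translation after any relabeling. Then $B$ is supported on the span of those $\mathbf f_t$ for which $Y_t$ is maximal. There are at most three such $t$, since $Y\neq0$. Also, $BX$ is symmetric by Theorem 2.3e).

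Case I: One maximal outcome $t$. Then $B=E_t$.

Case II: Two maximal outcomes. Relabel them as $0$ and $1$, so that $y_2+y_3=0$. Then $B$ is an average of rotations about $e_1$, so
$$B=(1)\oplus\begin{pmatrix}g&-h\\h&g\end{pmatrix}.$$
Symmetry of $BX$ gives $h(x_2+x_3)=0$. Either $B$ is diagonal or Lemma 2.4 applies.

Case III: Three maximal outcomes. Relabel them as $1,2,3$, so that $Y=-\lambda I$. Then $YA=-\lambda I$, so $B$ is symmetric by Theorem 2.3e). Since $BX$ is symmetric, $B$ commutes with $X$. Choose a rotation $U$ that diagonalizes both. Then $(U,U^T)$ is a frame, and $(I,B)$ translates to $(U,(U^TBU)U^T)$. ∎

**Theorem 3.4.** *If $BX$ or $YA$ is a negative multiple of a rotation, $(A,B)$ is diagonalizable. This applies in particular if either strategy has size 3.*

**Proof.** The last assertion follows from Theorem 2.3c). For the first, we may assume $BX=-\lambda I$ with $\lambda>0$. Then $B=-\lambda X^{-1}$ is diagonal and invertible, and $A$ is symmetric. By Theorem 3.3 we may assume $B$ is not pure.

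If $B$ has size 3, then $YA=-\lambda'E_t$ for some $t$ and some $\lambda'>0$. So $A$ is diagonal.

If $B$ has size 2, relabel and translate so that $B=\operatorname{diag}(1,s,s)$ and still $BX=-\lambda I$. Then $x_2=x_3$. By Theorem 2.3b), $YA=(m)\oplus W$ with $m>0$ and $W$ symmetric. As $A$ is symmetric, this gives
$$A_{12}=A_{13}=0,\qquad(y_2-y_3)A_{23}=0.$$
If $A$ is not already diagonal, then $y_2=y_3$. In that case choose a rotation $U$ about $e_1$ that diagonalizes $A$. It commutes with $X$, $Y$ and $B$. So $(U,U^T)$ is a frame, and $(A,B)$ translates to $(U(U^TAU),BU^T)$. ∎

We may now assume that both strategies have size 2, and that Theorem 3.4 does not apply. Let $A$ have bias $r$ and axes $(a,\alpha)$. Let $B$ have bias $s$ and axes $(\beta,b)$. Then
$$A\alpha=a,\qquad A^Ta=\alpha,\qquad Bb=\beta,\qquad B^T\beta=b .$$
By Theorem 2.3b), $BX$ has singular values $n,w,w$ and $YA$ has singular values $m,z,z$. Both determinants are nonpositive, and
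$$BXa=n\alpha,\qquad XB^T\alpha=na,\qquad YA\beta=mb,\qquad A^TYb=m\beta.\tag{3.4.1}$$
Moreover $n>w$ and $m>z$, since otherwise Theorem 3.4 would apply. The gains are $n$ and $m$.

If $r=0$, then $A=a\alpha^T$, and the last equation of (3.4.1) gives $\alpha=\pm\beta$. The first equation gives the same conclusion if $s=0$.

**Theorem 3.5.** *If $\alpha=\pm\beta$, then $(A,B)$ is diagonalizable or equivalent to a pair of type b).*

**Proof.** Change the signs of $\beta$ and $b$ if necessary, so that $\alpha=\beta$. Then (3.4.1) gives
$$Xb=na,\qquad Ya=mb.$$
If $r=s=0$, then $A=a\alpha^T$, $B=\alpha b^T$ and $XYa=mn\,a$. Translating $\alpha$ to $e_1$ gives type b).

Otherwise we may assume $s>0$. Then $B$ is invertible, and $BXa=n\alpha=nBb$ gives $Xa=nb$. Hence $X^2a=n^2a$, and so $|X|a=na$.

Choose a diagonal matrix $O$ with diagonal entries $\pm1$ such that $OX=|X|$. Then $Oa=b$, and $OYa=ma$. So $a$ is a common eigenvector of the diagonal matrices $OX$ and $OY$. Let $U$ be a rotation with first column $a$ that diagonalizes both, and put
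$$V=\operatorname{diag}(1,1,\det O)\,U^TO.$$
Then $(U,V)$ is a frame, and $U^Ta=Vb=e_1$.

After changing frame and translating, we have $a=b=\alpha=\beta=e_1$. Thus $A=\Theta_1\operatorname{diag}(1,r,r)$ and $B=\Theta_2\operatorname{diag}(1,s,s)$, with $\Theta_1,\Theta_2$ rotations about $e_1$.

If $r=0$, translation by $\Theta_2$ makes both strategies diagonal. Suppose $r>0$. The lower blocks of $BX$ and $YA$ are symmetric and traceless, and this property survives multiplication by a plane rotation. Hence $x_2+x_3=y_2+y_3=0$, and Lemma 2.4 applies. ∎

**Theorem 3.6.** *If $\alpha\ne\pm\beta$, then $(A,B)$ is diagonalizable or equivalent to a pair of type c).*

**Proof.** Here $r,s>0$, so $A$ and $B$ have positive determinant. Translate so that
$$A=rI+(1-r)aa^T,\qquad\alpha=a.$$
We restore this normalization after any relabeling. Since $B^TB=s^2I+(1-s^2)bb^T$, computing $(BX)^T(BX)$ and $(YA)(YA)^T$ in two ways gives
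$$s^2X^2-w^2I=(n^2-w^2)\,aa^T-(1-s^2)(Xb)(Xb)^T,\tag{3.6.1}$$
$$r^2Y^2-z^2I=(m^2-z^2)\,bb^T-(1-r^2)(Ya)(Ya)^T.\tag{3.6.2}$$
Call the vectors $\pm e_i$ *coordinate vectors*. The left sides above are diagonal. So if one of $a,b$ is a coordinate vector, so is the other.

Case I: Both are coordinate vectors. Then $A$ and $B^TB$ are diagonal. The vector $\beta=AYb/m$ is parallel to $b$, so $a\neq\pm b$. The equations $Bb=\beta$ and $BXa=na$ show that $B$ preserves the lines through $b$ and $a$. Its columns are orthogonal, so $B$ is diagonal.

Case II: Neither is a coordinate vector. We first reduce to two dimensions.

If $w=0$, then $X=nB^{-1}aa^T$ is diagonal of rank one, which would make $a$ a coordinate vector. So $w>0$, and therefore $\det X<0$. In the same way $z>0$ and $\det Y<0$.

The vectors $a=XB^T\alpha/n$ and $Xb=XB^T\beta$ are independent. So the right side of (3.6.1) has one positive, one zero and one negative eigenvalue, and its image is their span. In particular the $|x_i|$ are distinct. Relabel so that $x_1>-x_2>x_3>0$. Then
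$$w=s|x_2|,$$
and $a,Xb$ span the plane $\Pi$ of $e_1$ and $e_3$. Hence $b\in\Pi$ as well. The independent vectors $b=YA\beta/m$ and $Ya=YA\alpha$ also lie in $\Pi$, so (3.6.2) gives
$$z=r|y_2|.$$

The matrix $A$ preserves $\Pi$, so $\alpha$ and $\beta=AYb/m$ span $\Pi$. Their preimages $Xa/n$ and $b$ under $B$ lie in $\Pi$, so $B\Pi=\Pi$. Since $B^TBe_2=s^2e_2$, it follows that $Be_2=\pm se_2$.

Denote restriction to $\Pi$ by a hat, and put $S=\hat B\hat X$. By (3.4.1), $Sa=S^Ta=na$. So $S$ is symmetric, with eigenvalues $n$ and $\omega=\pm w$, and it commutes with $\hat A$.

We use the following observation twice:

> Let $\Delta$ be a diagonal $2\times2$ matrix, and $T$ a symmetric $2\times 2$ matrix having $a$ as an eigenvector. If $\Delta T$ is symmetric, then $\Delta$ or $T$ is scalar.

Indeed, if $\Delta$ is not scalar then $T$ must be diagonal, and a diagonal $2\times2$ matrix with a non-coordinate eigenvector is scalar.

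By Theorem 2.3e), $\hat Y\hat A\hat B=\hat Y\hat AS\hat X^{-1}$ is symmetric. Multiplying on both sides by $\hat X$ shows that $(\hat X\hat Y)(\hat AS)$ is symmetric. The eigenvalues $n$ and $r\omega$ of $\hat AS$ are distinct. Hence $\hat X\hat Y=cI$ for some $c\ne0$.

By Theorem 2.3e) again, $\hat B\hat Y\hat A=cS\hat X^{-2}\hat A$ is symmetric. Multiplying on both sides by $S^{-1}$ shows that $\hat X^{-2}(\hat AS^{-1})$ is symmetric. As $x_1^2\ne x_3^2$, the matrix $\hat AS^{-1}$ is scalar. Thus $S=n\hat A$, and therefore
$$\hat B=n\hat A\hat X^{-1},\qquad\hat Y\hat A=(c/n)\hat B^T.$$

Applying the second identity to $\beta$ gives $c=mn>0$. Comparing singular values in $S=n\hat A$ and $\hat Y\hat A=m\hat B^T$ gives $w=nr$ and $z=ms$. Hence
$$rs\,|x_2y_2|=wz=rs\,c.$$
Since $\det(XY)>0$, we conclude that $XY=cI$.

Both $\det\hat B$ and $\det B=s^2$ are positive, so $Be_2=se_2$ and $\det\hat B=s$. We now have
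$$s=\frac{nr}{|x_2|}\qquad\text{and}\qquad s=\frac{n^2r}{x_1x_3}.$$
So $n=x_1x_3/|x_2|$ and $B=nA|X|^{-1}$.

Finally, $\hat B$ has singular values $1$ and $s$, so $\operatorname{tr}(\hat B^T\hat B)=1+s^2$. Written out, this is
$$r^2(x_1^2+x_3^2)+(1-r^2)(x_3^2a_1^2+x_1^2a_3^2)=x_2^2+\frac{r^2x_1^2x_3^2}{x_2^2}.\tag{3.6.3}$$
With $a_1^2=1-a_3^2$, this is equivalent to (3.1.1). Since $a_3\ne0$, we have $r<|x_2|/x_1$. ∎

**Theorem 3.7.** *All pairs of types b) and c) are equilibria.*

**Proof.** For type b), let $XYa=ca$ and $m=|Ya|$. Then
$$BX=(c/m)\,e_1a^T\in\mathcal K(a,e_1),\qquad YA=m\,be_1^T\in\mathcal K(e_1,b).$$
So Theorem 2.3b) applies, and the gains are $(c/m,m)$.

For type c), write $XY=cI$. The right side of (3.1.1) lies strictly between 0 and 1, so $a$ exists and is not a coordinate vector. Put $n=x_1x_3/|x_2|$ and $s=nr/|x_2|$. Then $0<s<x_3/|x_2|<1$.

We have $Be_2=se_2$ and $\det\hat B=s$. By (3.6.3), $\operatorname{tr}(\hat B^T\hat B)=1+s^2$. So $B$ has positive determinant and singular values $1,s,s$. It is therefore a strategy of size 2, with axes $(\beta,b)$ in $\Pi$.

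Let $F=\operatorname{diag}(1,-1,1)$, which is the identity on $\Pi$. Then
$$BX=nAF\in\mathcal K(a,a),\qquad YA=(c/n)FB^T\in\mathcal K(\beta,b).$$
So Theorem 2.3b) applies again, and the gains are $(n,c/n)$. ∎

Theorem 3.1 is now proved.

**Proof of Theorem 3.2.** Types b), c) and d) of Theorem 3.1 give items 4), 6) and 1). By Proposition 1.7, it remains to list the diagonal equilibria with $BX\ne0\ne YA$.

Case I: One strategy is pure, say $A=I$. The $Y_t$ are distinct, so $B=E_t$ with $t=\tau(Y)$. Player One is optimizing exactly when $t=\tau(X)$. This is 2).

Case II: One strategy has size 3, say $A$. Translate so that $B=-\lambda X^{-1}$ with $\lambda>0$. Player One's condition is then $\operatorname{tr}A=-1$.

The matrix $B$ has three distinct singular values, so its size is neither 1 nor 2. It therefore has size 3. Its weights are $\frac14(1-\lambda\operatorname{tr}(E_tX^{-1}))$. The vanishing weight must be the one with $t=\tau(X^{-1})$, and this determines $\lambda$.

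Player Two's condition is $A=-\lambda'E_tY^{-1}$ with $\lambda'>0$. The weights of this matrix are
$$\tfrac14\big(1-\lambda'\operatorname{tr}(E_uE_tY^{-1})\big),\qquad u=0,1,2,3.$$
We need them all to be nonnegative and the one with $u=0$ to vanish. This happens exactly when $t=\tau(Y^{-1})$ and $\lambda'$ is as stated. This is 3). The gains are $-\lambda\operatorname{tr}A=\lambda$ and $-\lambda'\operatorname{tr}(E_tB)=\lambda'$.

Case III: Both have size 2, with biases $r$ and $s$. Say $|A_{kk}|=|B_{ll}|=1$. By Theorem 2.3b), the two diagonal entries of $BX$ outside position $k$ have equal absolute value, at most that of the third. The same holds for $YA$ and position $l$.

If $k=l$, genericity forces $r=s=0$. Both gains are positive, so $x_ky_k>0$ and we are in 4).

If $k\ne l$, number the indices so that $k=1$ and $l=3$. Then
$$|x_3|=s|x_2|\le s|x_1|,\qquad|y_1|=r|y_2|\le r|y_3|.$$
This gives the orderings and the biases in 5). The conditions $\det(BX)\le0$ and $\det(YA)\le0$ give $\det X<0$ and $\det Y<0$.

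Translate by a diagonal rotation so that $A=\operatorname{diag}(1,r,r)$. The remaining requirements of Theorem 2.3b) are $B_{11}x_1>0$ and $B_{33}y_3>0$. Together with $\det B>0$, they determine $B$. Conversely, the pair in 5) meets all these requirements, and its gains are $s|x_1|$ and $r|y_3|$.

In 6) we have $y_i=c/x_i$, so the gains $(n,c/n)$ agree with those in 5). ∎

## 4. Counting Equilibria and Payoffs.

Equilibria are counted up to equivalence. The size of $A$ and the matrix $AA^T$ are invariants, so the equilibria listed in Theorem 3.2 are pairwise inequivalent.

**Theorem 4.1.** *Let $\mathbf G$ be generic. If some positive number occurs twice among $x_1y_1,x_2y_2,x_3y_3$, then $\mathbf G^Q$ has a continuum of equilibria. Otherwise it has at most six. There is a nonempty open set of games with exactly six.*

**Proof.** A repeated positive eigenvalue of $XY$ gives a continuum in item 4) of Theorem 3.2. Otherwise item 6) is absent, item 4) contributes at most three equilibria, and each other item contributes at most one.

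Suppose item 4) contributes three and item 5) occurs. Then $X$ and $Y$ have the same sign pattern and negative determinant. Their entries of least absolute value are in different positions. So $\tau(X)\ne\tau(Y)$, and item 2) is absent. The total is therefore never seven.

For a generic game with $X=Y$, and for all nearby games, items 1) through 4) contribute $1+1+1+3$ equilibria. ∎

The next two results need no genericity.

**Theorem 4.2.** *For any two-by-two game, $\mathbf G^Q$ has a unique equilibrium if and only if $x_iy_i<0$ for $i=1,2,3$.*

**Proof.** The uniform equilibrium always exists. If some $x_iy_i>0$, there is another of type b). If $x_i=0$, then $(0,e_ie_i^T)$ is another, and similarly if $y_i=0$.

Suppose all three products are negative. Types b) and c) are absent, and type d) is uniform. The products are the eigenvalues of $XY$, so a change of frame only permutes them. It therefore suffices to consider a diagonal equilibrium. Write $AB=\operatorname{diag}(d_1,d_2,d_3)$.

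Player One cannot profit by switching to $E_tA$, so the three numbers $d_ix_i$ have nonnegative pairwise sums. The same holds for the $d_iy_i$. If some $d_i\ne0$, then without loss of generality $d_1x_1<0$. This forces $d_2x_2>0$ and $d_3x_3>0$. But then $d_2y_2+d_3y_3<0$, a contradiction.

So both gains are zero. The traceless matrices $H(BX)$ and $H(YA)$ of (2.3.1) then have top eigenvalue zero, and hence vanish. Thus $BX=YA=0$, and $A=B=0$. ∎

**Theorem 4.3.** *For any two-by-two game, the equilibrium payoffs of $\mathbf G^Q$ are those of $\mathbf G_4$, together with at most one arc of a hyperbola. The arc is present when a number $c>0$ occurs at least twice among the $x_iy_i$. It consists of the points*
$$(\bar X+c/m,\ \bar Y+m),$$
*where $m$ runs from the least to the greatest of the $|y_i|$ with $x_iy_i=c$.*

**Proof.** We go through the types in Theorem 3.1.

Type a) gives exactly the equilibrium payoffs of $\mathbf G_4$, by Propositions 1.5 and 1.7 and the remarks on relabelings in 1.6. Type b) gives the arc when the eigenvalue is repeated, and is equivalent to a diagonal equilibrium when it is simple. Type c) occurs only in generic games, where it has the payoffs of the diagonal equilibrium 3.2(5).

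In type d), say with $BX=0$, the gains are $(0,g)$. Here $g\geq0$, since Player Two could play $0$. We must obtain these gains from a diagonal equilibrium. If $g=0$, the uniform equilibrium does it, so assume $g>0$.

If $X=0$, choose $t$ to maximize $\operatorname{tr}(E_tY)$. Then $g\le\operatorname{tr}(E_tY)$, and the diagonal equilibria $(\theta I,E_t)$ with $0\le\theta\le1$ attain every such value.

If $X\ne0$, then $B$ is singular. Write $B=UDV$ as in Theorem 2.1. One diagonal entry of $D$ is zero, and nonnegativity of the weights shows that the absolute values of the other two sum to at most 1. So $B$, and hence $AB$, has trace norm at most 1. The $i$-th column of $B$ vanishes whenever $x_i\neq0$. Therefore
$$g=\sum_{i:\,x_i=0}y_i(AB)_{ii}\le\max_{i:\,x_i=0}|y_i|.$$
For a maximizing $i$, the diagonal equilibria $(\theta\operatorname{sgn}(y_i)e_ie_i^T,\ e_ie_i^T)$ with $0\le\theta\le1$ attain every such value. ∎

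**4.4. Remarks on Symmetric Games.** If $\mathbf G$ is symmetric, then $(y_1,y_2,y_3)=(x_1,x_3,x_2)$, and
$$16\,x_2x_3=(X_0-X_1)^2-(X_2-X_3)^2.$$
By Theorem 4.1, a generic symmetric game has a continuum of equilibria exactly when $|X_0-X_1|>|X_2-X_3|$.

In a Prisoner's Dilemma we have $X_3>X_0>X_1>X_2$, which says that $|x_1|<-x_2<x_3$. Such a game is generic unless $x_1=0$. In Theorem 3.2, items 2), 5) and 6) are absent, and items 1) and 4) give one equilibrium each. Item 3) occurs exactly when $x_1>0$. So a Prisoner's Dilemma has exactly two equilibria if $X_0+X_1<X_2+X_3$, and exactly three if $X_0+X_1>X_2+X_3$. The first case includes the example $(X_0,\dots,X_3)=(3,1,0,5)$ of [EWL]. Its two equilibria appear in [EW], and [L2] states that there are no others.

The exceptional curve occurs in the game of Chicken with $(X_0,\dots,X_3)=(5,0,3,6)$. Here
$$X=\operatorname{diag}(-1,\tfrac12,2),\qquad Y=X^{-1}.$$
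Besides the uniform equilibrium, there is a projective plane of equilibria from item 4), with payoffs $(\frac72+\frac1m,\ \frac72+m)$ for $\frac12\le m\le2$. There are also the equilibrium of item 5) and the curve of item 6), all of which pay $(\frac92,\frac92)$. There are no others.
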